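# Vanishing Regularization Parameters in the Inexact Hybrid Generalized Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact hybrid generalized proximal point method of Solodov and Svaiter for a solvable variational inequality in $R^n$, with a maximal monotone operator and a boundary coercive Bregman function. Their convergence theorem requires regularization parameters $c_k$ bounded away from zero, and either paramonotonicity or an interior solution. We replace these requirements by a growth condition on $t_k=c_0+\dots+c_{k-1}$. If the Bregman function is strongly convex on bounded sets, as the entropy is, the iterates converge to a solution whenever $t_k\ge a_k\sqrt k$, where $a_k>0$ is nonincreasing and $\sum a_k^2/k=\infty$. In particular, $c_k$ may decrease like $1/\sqrt k$. For every such function and $n\ge2$, this series test is exact among lower bounds of the given form. Over the class of all Bregman functions, linear growth of $t_k$ is sufficient and no sublinear lower bound is. For paramonotone operators, $t_k\to\infty$ is sufficient and cannot be dropped.

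## 1. Introduction

Let $T$ be a maximal monotone operator on $R^n$ and let $C\subset R^n$ be closed and convex. The variational inequality problem VIP$(T,C)$ asks for $x^*$ and $v^*$ with

$$x^*\in C,\qquad v^*\in T(x^*),\qquad \langle v^*,u-x^*\rangle\ge0\quad\forall u\in C.$$

The generalized proximal point method (Censor and Zenios 1992, Chen and Teboulle 1993, Eckstein 1993) obtains $x^{k+1}$ by solving

$$0\in c_kT(x)+\nabla f(x)-\nabla f(x^k),\tag{1}$$

where $c_k>0$ and $f$ is a Bregman function whose gradient diverges on the boundary of $C$. For $C=R^n$ and $f=\frac12\|\cdot\|^2$ this is the classical proximal point method (Martinet 1970, Rockafellar 1976).

Solodov and Svaiter (2000) introduced a version of (1) with a relative error criterion. Their Theorem 3.2 gives convergence to a solution when $c_k\ge c>0$ and either $T$ is paramonotone or some solution is interior to $C$. It removed a pseudomonotonicity assumption used by Burachik and Iusem (1998).

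Later work has mostly addressed the hypotheses on $T$ and $f$. Paramonotonicity is not needed for the logarithmic-quadratic method (Auslender, Teboulle and Ben-Tiba 1999). Burachik and Dutta (2010) analyze, also without it, a family of inexact methods that includes double regularizations and the entropy distance. Orabona (2026) proves convergence of optimistic multiplicative weights, with a small constant step, for smooth convex-concave problems on simplices, with no restriction on the location of the solutions. Laude (2026) weakens the requirements on $f$ when an interior solution exists. Chen, Fan and So (2026) study convergence of the iterates for minimization problems.

Here we are concerned with the parameters. Small values of $c_k$ make (1) easier to solve, so it is natural to ask how small they may be. For minimization, $\sum c_k=\infty$ suffices (Chen and Teboulle 1993). For the classical method and a general monotone operator, Brézis and Lions (1978) showed that $\sum c_k^2=\infty$ suffices. We know of no corresponding result for (1) with a general monotone operator and boundary solutions.

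Two difficulties arise. First, the Brézis–Lions proof uses the monotone decrease of the residuals, which comes from the nonexpansiveness of the resolvent and is not available for (1). Second, when $c_k\to0$, cluster points need not solve the problem even on the face that contains them. For example, a trajectory can circle an interior solution forever.

We prove that a run of the Solodov–Svaiter method with $\sum c_k=\infty$ either converges to a solution or keeps moving at a positive average speed (Theorem 3.2). This yields convergence for every maximal monotone operator under growth conditions on the sums of the parameters (Theorem 3.1). The case $c_k\ge c>0$ is included, with no paramonotonicity or interiority assumption. We also show that the growth conditions are best possible as lower bounds (Theorem 3.3).

Section 2 collects properties of Bregman functions. Section 3 states the algorithm and the results. The convergence analysis is in §4, and the counterexamples are in §5.

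We write $\operatorname{int}$, $\operatorname{ri}$ and $\operatorname{bdry}$ for interior, relative interior and boundary, $N_C$ for the normal cone operator, and $X^*$ for the solution set.

## 2. Bregman functions and the shape of the feasible set

Suppose that $\operatorname{int}C\ne\emptyset$. For $u\in C$ and $x\in\operatorname{int}C$ put

$$D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle .$$

**Definition 2.1.** A function $f:C\to R$ is a *Bregman function with zone* $\operatorname{int}C$ if

1. $f$ is strictly convex and continuous on $C$;
2. $f$ is continuously differentiable on $\operatorname{int}C$;
3. the set $\{x\in\operatorname{int}C: D(u,x)\le\alpha\}$ is bounded for all $u\in C$ and $\alpha\in R$;
4. $D(u,x^k)\to0$ whenever $x^k\in\operatorname{int}C$ and $x^k\to u$.

It is *boundary coercive* if $\langle\nabla f(y^k),y^k-x\rangle\to+\infty$ whenever $x,y^k\in\operatorname{int}C$ and $\{y^k\}$ converges to a point of $\operatorname{bdry}C$.

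We call $f$ *strongly convex on bounded sets* if for each bounded set $B$ there is $\mu>0$ with $D(u,x)\ge\mu\|u-x\|^2$ for all $u\in C\cap B$ and $x\in B\cap\operatorname{int}C$. The entropy $\sum x_i\log x_i$ on $R^n_+$ has all these properties.

For $u,y\in C$ and $x,z\in\operatorname{int}C$, direct expansion gives the four-point identity

$$D(u,z)=D(u,x)+\langle\nabla f(x)-\nabla f(z),u-y\rangle+D(y,z)-D(y,x).\tag{2}$$

The next statement is Theorem 2.4 of Solodov and Svaiter (2000), applied to subsequences.

**Proposition 2.2.** *Let $f$ be a Bregman function, $u^k\in C$, $x^k\in\operatorname{int}C$, and $D(u^k,x^k)\to0$. If one of the two sequences is bounded, then $u^k-x^k\to0$.*

We also need a geometric fact, which is essentially due to Pauwels (2023, Proposition 1). We include a proof of the form we use.

**Lemma 2.3.** *If $C$ carries a boundary coercive Bregman function, then $C\cap Q$ is a polytope for every polytope $Q$.*

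*Proof.* Fix $s\in C$. By item 4, there is $r>0$ such that $D(s,y)\le1$ for all $y\in\operatorname{int}C$ with $\|y-s\|\le r$. We claim that

$$y\in C,\quad 0<\|y-s\|<r\quad\Longrightarrow\quad y':=s+r\frac{y-s}{\|y-s\|}\in C .$$

Since $C$ is closed, it suffices to consider $y\in\operatorname{int}C$. If $y'\notin C$, the segment $[y,y']$ has a first boundary point. Let $y^k$ approach it along the segment from $y$. Then $y^k-s=\xi_k(y^k-y)$ with $\xi_k\ge1$, so boundary coerciveness gives $D(s,y^k)\to\infty$. This contradicts the choice of $r$.

A polytope has the same property at each of its points. Hence every $s\in C\cap Q$ has a neighborhood containing no extreme point of $C\cap Q$ other than possibly $s$. By compactness, $C\cap Q$ has finitely many extreme points. □

## 3. The inexact generalized proximal point method

We keep the standing assumptions of Solodov and Svaiter (2000):

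- $T$ is maximal monotone, $\operatorname{Dom}T\cap\operatorname{int}C\ne\emptyset$, and $X^*\neq\emptyset$.
- $f$ is a boundary coercive Bregman function with zone $\operatorname{int}C$.
- Subproblem (1) has a solution for every $x^k\in\operatorname{int}C$ and $c_k>0$.

The last assumption serves only to guarantee that the iterates exist. The algorithm is theirs, except that the parameters need not be bounded away from zero.

**Algorithm 1.** Choose $\sigma\in[0,1)$ and $x^0\in\operatorname{int}C$. At iteration $k$, choose $c_k>0$ and find $y^k\in C$, $v^k\in T(y^k)$ and $x^{k+1}\in\operatorname{int}C$ such that

$$\nabla f(x^{k+1})=\nabla f(x^k)-c_kv^k,\qquad D(y^k,x^{k+1})\le\sigma^2D(y^k,x^k).\tag{3}$$

The *exact method* (1) is the case $y^k=x^{k+1}$. Define

$$t_m=\sum_{k=0}^{m-1}c_k,\qquad \ell_m=\sum_{k=1}^m\|x^k-x^{k-1}\|,\qquad R_m=\sum_{k=1}^m\frac{\|x^k-x^{k-1}\|}{t_k}.$$

Recall that $T$ is *paramonotone* if $v\in T(x)$, $w\in T(y)$ and $\langle v-w,x-y\rangle=0$ imply $v\in T(y)$ and $w\in T(x)$. Our main result is the following.

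**Theorem 3.1.** *Under the standing assumptions, $\{x^k\}$ converges to a solution of VIP$(T,C)$ in each of the following cases.*

1. *The function $f$ is strongly convex on bounded sets, and $t_k\ge a_k\sqrt k$ for all large $k$, where $\{a_k\}$ is positive and nonincreasing and $\sum a_k^2/k=\infty$.*
2. *$\liminf t_k/k>0$.*
3. *The operator $T$ is paramonotone and $t_k\to\infty$.*
4. *For some $\varepsilon>0$, $t_k\ge k^{1+\varepsilon}$ for infinitely many $k$. If $f$ is strongly convex on bounded sets, the exponent $1+\varepsilon$ may be replaced by $\frac12+\varepsilon$.*

Case 2 contains Theorem 3.2 of Solodov and Svaiter (2000). Case 1 allows $c_k\ge c/\sqrt k$, and even $c_k\ge c/\sqrt{k\log k}$. All the conditions involve only the sums $t_k$, so individual parameters may be arbitrarily small.

Cases 1, 2 and 4 follow from an alternative that assumes only $t_k\to\infty$. Think of $t_k$ as time. Then $\ell_m$ is the length of the trajectory, and $R_m/\log t_m$ measures its speed averaged over logarithmic time.

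**Theorem 3.2.** *Suppose that the standing assumptions hold, that $t_k\to\infty$, and that $\{x^k\}$ does not converge to a solution. Then*

$$\liminf_{m\to\infty}\frac{R_m}{\log t_m}>0,\tag{4}$$

*and for every $\eta>0$,*

$$t_m\le\ell_m^{1+\eta}\quad\text{for all large }m.\tag{5}$$

This is a Bregman counterpart of the Hilbert space principle that asymptotically regular orbits of a nonexpansive map with a fixed point converge weakly (Bruck 1978). No nonexpansiveness is available here, and the proof is different.

The third theorem shows that the growth conditions in cases 1–3 cannot be lowered.

**Theorem 3.3.** *In each of the following situations there is an example, satisfying the standing assumptions and with $T$ affine, in which the exact method does not converge to a solution.*

1. *We are given $n\ge2$, any boundary coercive Bregman function that is strongly convex on bounded sets, and any parameters with $\sum c_k^2<\infty$. In particular, if $\{a_k\}$ is positive and nonincreasing with $\sum a_k^2/k<\infty$, then $t_k\ge a_k\sqrt k$ does not guarantee convergence.*
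2. *We are given any positive sequence $b_k=o(k)$. The example consists of a Bregman function with zone $R^2$, a rotation $T$, and parameters with $t_k\ge b_k$ for all large $k$.*
3. *We are given any boundary coercive Bregman function and any parameters with $\sum c_k<\infty$. The operator $T$ is strongly monotone.*

Cases 1 and 2 of Theorem 3.1 are thus exact as lower bounds on $t_k$. They do not characterize all convergent parameter sequences. For quadratic $f$ and the exact method, the Brézis–Lions condition $\sum c_k^2=\infty$ is weaker than ours. However, Example 5.2 shows that it is not sufficient for all $f$ that are strongly convex on bounded sets. We do not know whether it is sufficient for the entropy.

## 4. Convergence analysis

Fix a run of Algorithm 1 with $t_k\to\infty$, and define the affine functions

$$\varphi_k(u)=\langle v^k,y^k-u\rangle .$$

Monotonicity of $T$ gives

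$$\varphi_k(y^l)+\varphi_l(y^k)\ge0\quad\forall k,l,\qquad\qquad \varphi_k(s)\ge0\quad\forall s\in X^*.\tag{6}$$

The first lemma collects estimates of Solodov and Svaiter (2000) that need no lower bound on $c_k$.

**Lemma 4.1.** *For $u\in C$ and $l<m$,*

$$D(u,x^m)+\sum_{k=l}^{m-1}c_k\varphi_k(u)\le D(u,x^l).\tag{7}$$

*The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, $y^k-x^k\to0$, and $x^{k+1}-x^k\to0$. If $f$ is strongly convex on bounded sets, then $\sum\|x^{k+1}-x^k\|^2<\infty$. If $\{x^k\}$ has a cluster point in $X^*$, it converges to that point.*

*Proof.* By (2) and (3),

$$D(u,x^{k+1})+c_k\varphi_k(u)+(1-\sigma^2)D(y^k,x^k)\le D(u,x^k),$$

which gives (7). Taking $u=s\in X^*$ shows that $D(s,x^k)$ is nonincreasing, so $\{x^k\}$ is bounded. It also shows that $D(y^k,x^k)$, and hence $D(y^k,x^{k+1})$, is summable. Proposition 2.2 gives $y^k-x^k\to0$ and $y^k-x^{k+1}\to0$. Under strong convexity on bounded sets, both differences are square summable.

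If $s\in X^*$ is a cluster point, item 4 of Definition 2.1 forces the nonincreasing sequence $D(s,x^k)$ to tend to zero. Proposition 2.2 then gives $x^k\to s$. □

The second lemma is the usual averaging argument (compare Nemirovski 2004).

**Lemma 4.2.** *Every cluster point of $\bar y^m=t_m^{-1}\sum_{k<m}c_ky^k$ belongs to $X^*$. Consequently, if $\{x^k\}$ converges, its limit is a solution.*

*Proof.* Let $u\in C$ and $w\in T(u)$. Since $\varphi_k(u)\ge\langle w,y^k-u\rangle$, inequality (7) gives $\langle w,\bar y^m-u\rangle\le D(u,x^0)/t_m$. A cluster point $s\in C$ therefore satisfies $\langle w',u-s\rangle\ge0$ for all $w'\in(T+N_C)(u)$. The operator $T+N_C$ is maximal monotone (Rockafellar 1970), so $0\in(T+N_C)(s)$. Finally, if $\{x^k\}$ converges, then $\{y^k\}$ and $\{\bar y^m\}$ have the same limit. □

We now reduce the analysis to affine functions on a polytope. Let $A$ be the affine hull of $\operatorname{Dom}T$, let $V$ be the subspace parallel to $A$, and fix $\hat x\in\operatorname{ri}(\operatorname{Dom}T)\cap\operatorname{int}C$. Let $w^k$ be the orthogonal projection of $v^k$ onto $V$.

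We use two facts from Solodov and Svaiter (2000, equation (21) and the proof of Lemma 4.5); the second rests on Rockafellar (1969). First, $w^k\in T(y^k)$. Second, there is $r>0$ such that the sets $T(\hat x+h)$, for $h\in V$ and $\|h\|\le r$, contain elements of uniformly bounded norm.

On $A$ we have $\varphi_k(u)=\langle w^k,y^k-u\rangle$. Apply monotonicity to $y^k$ and $\hat x+h$, with $h$ of length $r$ in the direction of $w^k$ (take $h=0$ if $w^k=0$). Since $\{y^k\}$ is bounded, we obtain a constant $\Lambda\ge0$ with

$$\varphi_k(\hat x)\ge r\|w^k\|-\Lambda\qquad\forall k.\tag{8}$$

Choose a cube $Q$ containing $\hat x$ and all $y^k$. By Lemma 2.3, $P=C\cap A\cap Q$ is a polytope. It contains every cluster point of $\{x^k\}$. Let $p_1,\dots,p_N$ be its vertices, fix representations of the $y^k$ as convex combinations, and put

$$y^k=\sum_{i=1}^N\lambda_i^kp_i,\qquad Y_i(m)=\sum_{k<m}c_k\lambda_i^k .$$

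The function

$$L_k(u)=D(u,x^k)-f(u)+\max_Pf$$

is affine in $u$ and nonnegative on $P$. By (7),

$$L_m(u)+\sum_{k=l}^{m-1}c_k\varphi_k(u)\le L_l(u)\qquad(u\in P,\ l<m).\tag{9}$$

The next lemma is the central estimate. It limits the size of $L_m(p_i)$ in terms of the total weight that the vertex $p_i$ has received.

**Lemma 4.3.** *Fix $i$. If $Y_i(m)\to\infty$ and $L_m(p_i)\to\infty$ along a subsequence, then $Y_i(m)L_m(p_i)/t_m\to0$ along that subsequence.*

*Proof.* It suffices to consider further subsequences along which $Y_j(m)/t_m\to\pi_j$ for every $j$. By Lemma 4.2, $s=\sum_j\pi_jp_j\in X^*$. Thus $L_k(s)$ is nonincreasing, with some limit $L_\infty\ge0$. Since $\pi_jL_m(p_j)\le L_m(s)$, the numbers $L_m(p_j)$ are bounded whenever $\pi_j>0$. In particular, $\pi_i=0$.

Fix $l$, and for $m>l$ set

$$\pi_j^m=\frac{Y_j(m)-Y_j(l)}{t_m-t_l},\qquad u^m=\sum_j\pi_j^mp_j=\frac1{t_m-t_l}\sum_{k=l}^{m-1}c_ky^k .$$

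Along the subsequence, $\pi_j^m\to\pi_j$ and $u^m\to s$. By (6),

$$\sum_{k=l}^{m-1}c_k\varphi_k(u^m)=\frac1{t_m-t_l}\sum_{k,k'=l}^{m-1}c_kc_{k'}\varphi_k(y^{k'})\ge0 .$$

Hence (9) gives $L_m(u^m)\le L_l(u^m)=L_l(s)+o(1)$. On the other hand, since $L_m\geq0$ on $P$,

$$L_m(u^m)\ge\pi_i^mL_m(p_i)+\sum_{j:\pi_j>0}\pi_j^mL_m(p_j)=\pi_i^mL_m(p_i)+L_m(s)+o(1).$$

Because $Y_i(m)\to\infty$, the ratio of $\pi_i^m$ to $Y_i(m)/t_m$ tends to one. Therefore

$$\limsup_m\frac{Y_i(m)L_m(p_i)}{t_m}\le L_l(s)-L_\infty .$$

Letting $l\to\infty$ completes the proof. □

Next we prove a theorem of the alternative. Estimates like (i) below, which bound the violation at $z$ by the mass outside a face, were used by Orabona (2026, Lemma 9) for Lipschitz operators on simplices.

**Lemma 4.4.** *Let $z\in P$ and $S\subset\{1,\dots,N\}$. At least one of the following holds.*

(i) *There is $M>0$ such that $\varphi_k(z)\ge-M\sum_{i\notin S}\lambda_i^k$ for all $k$.*

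(ii) *There are $\rho>0$ and $\alpha_i\ge0$, $i\in S$, such that*

$$\varphi_k(\hat x)+\sum_{i\in S}\alpha_i\varphi_k(p_i)\ge1\qquad\text{whenever }\|y^k-z\|\le\rho .$$

*Proof.* Suppose that (ii) fails, and fix $\rho\in(0,1]$. Consider the nonempty convex set

$$Z=\operatorname{conv}\big\{\big(\varphi_k(\hat x),(\varphi_k(p_i))_{i\in S}\big):\|y^k-z\|\le\rho\big\}+R_+^{1+|S|}.$$

We claim that $(1,0)$ lies in its closure. Otherwise, strict separation gives $\beta_0,\beta_i\ge0$ and $\delta>0$ such that

$$\beta_0\varphi_k(\hat x)+\sum_{i\in S}\beta_i\varphi_k(p_i)\ge\beta_0+\delta\qquad\text{whenever }\|y^k-z\|\le\rho .$$

If $\beta_0>0$, then (ii) holds with $\alpha_i=\beta_i/\beta_0$. If $\beta_0=0$, then by (8) it holds with $\alpha_i=(1+\Lambda)\beta_i/\delta$. This proves the claim.

There is therefore a convex combination $\psi_\rho$ of functions $\varphi_l$ with $\|y^l-z\|\le\rho$ such that

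$$\psi_\rho(\hat x)\le1+\rho,\qquad\psi_\rho(p_i)\le\rho\quad(i\in S).$$

By (8), $\psi_\rho(\hat x)\ge-\Lambda$, and the gradient of $\psi_\rho$ along $A$ has norm at most $(2+\Lambda)/r$. So along some sequence $\rho\to0$, the functions $\psi_\rho$ converge on $A$ to an affine function $\psi$. It satisfies $\psi(p_i)\le0$ for $i\in S$.

Fix $k$. If $\|y^l-z\|\le\rho$, then (6) gives

$$\varphi_l(y^k)\ge-\varphi_k(y^l)\ge-\varphi_k(z)-\rho\|v^k\| .$$

Taking convex combinations and passing to the limit, we get

$$\varphi_k(z)\ge-\psi(y^k)=-\sum_i\lambda_i^k\psi(p_i).$$

Thus (i) holds with $M=1+\max_i|\psi(p_i)|$. □

We now cut a nonconvergent trajectory into visits to finitely many small neighborhoods. Every departure from a neighborhood adds weight to certain vertices. By Lemma 4.3, these weights limit the duration of the next visit.

**Proposition 4.5.** *Suppose that $\{x^k\}$ does not converge. Then there are $d>0$, indices $k_1<k_2<\cdots$, numbers $\tau_j\ge t_{k_j}\ge1$, and numbers $\omega_j\in(0,1]$ such that*

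$$\|x^{k_{j+1}}-x^{k_j}\|\ge d,\qquad\sum_{j=1}^J\omega_j\le1+\log J\tag{10}$$

*for all $j$ and $J$. Moreover, for every $\eta>0$ there is $M>0$ with*

$$\tau_{j+1}\le(1+\eta\omega_j)\tau_j+M\qquad\forall j.\tag{11}$$

*Proof.* **Construction of the visits.** The cluster set $\Omega\subset P$ of $\{x^k\}$ is compact and has at least two points. For each $z\in\Omega$ choose $\rho_z>0$ so small that

- some point of $\Omega$ is at distance greater than $\rho_z$ from $z$;
- Lemma 4.4(ii) holds with $\rho=\rho_z$ for every $S$ for which (i) fails at $z$.

By Proposition 2.2 and item 4 of Definition 2.1, there are $\delta_z,d_z>0$ such that, for $x\in\operatorname{int}C$,

$$D(z,x)\le2\delta_z\ \Rightarrow\ \|x-z\|\le\rho_z/2,\qquad\|x-z\|\le2d_z\ \Rightarrow\ D(z,x)\le\delta_z .$$

Cover $\Omega$ by finitely many of the open balls with center $z$ and radius $d_z$, and let $q$ be their number. Let $\rho,\delta,d$ be the minima of $\rho_z,\delta_z,d_z$ over the $q$ centers. Choose $k_1$ so that, for $k\ge k_1$, the point $x^k$ lies in one of the balls, $\|y^k-x^k\|\le\rho/2$, and $t_k\ge1$.

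Given $k_j$, let $z_j$ be the center of a ball containing $x^{k_j}$. Let $k_{j+1}$ be the first index $k>k_j$ with $D(z_j,x^k)>2\delta_{z_j}$. This index exists by the first requirement on $\rho_{z_j}$. Put $I_j=\{k_j,\dots,k_{j+1}-1\}$. By construction and (7),

$$\|x^{k_{j+1}}-x^{k_j}\|\ge d,\qquad\|y^k-z_j\|\le\rho_{z_j}\ \ (k\in I_j),\qquad\sum_{k\in I_j}c_k\varphi_k(z_j)\le-\delta.\tag{12}$$

Let $\nu_j$ be the number of indices $h\le j$ with $z_h=z_j$, and put $\omega_j=1/(q\nu_j)$. The sequence $\{\nu_j\}$ takes each value at most $q$ times. Hence $\nu_j\to\infty$ and (10) holds.

**Duration of a visit.** Only finitely many pairs $(z,S)$ occur with $z$ a center. Let $M_0>0$ bound all their constants $M$ in Lemma 4.4(i), and let $\alpha>0$ bound all their coefficients $\alpha_i$ in (ii). Set

$$\kappa=\frac{\delta}{4NM_0},\qquad S_j=\{i:Y_i(k_j)\ge\kappa\nu_j\}.$$

Suppose that $\nu_j\ge2$ and that (i) holds for $(z_j,S_j)$. Sum the last inequality of (12) over the $\nu_j-1$ earlier visits to $z_j$. This gives

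$$\frac{\delta\nu_j}2\le\delta(\nu_j-1)\le M_0\sum_{i\notin S_j}Y_i(k_j)\le M_0N\kappa\nu_j=\frac{\delta\nu_j}4,$$

which is impossible. So (i) fails, and the inequality in (ii) holds for all $k\in I_j$. Multiply it by $c_k$, sum over $I_j$, and use (9) and $L_{k_{j+1}}(p_i)\ge0$:

$$t_{k_{j+1}}-t_{k_j}\le L_{k_j}(\hat x)-L_{k_{j+1}}(\hat x)+\alpha\sum_{i\in S_j}L_{k_j}(p_i).$$

With $\tau_j=t_{k_j}+L_{k_j}(\hat x)$, this reads

$$\tau_{j+1}\le\tau_j+\alpha\sum_{i\in S_j}L_{k_j}(p_i)\qquad\text{whenever }\nu_j\ge2.\tag{13}$$

**Application of Lemma 4.3.** For every $\eta'>0$ there is $M'>0$ such that

$$L_{k_j}(p_i)\le M'+\eta'\,t_{k_j}/\nu_j\qquad\forall j,\ \forall i\in S_j.\tag{14}$$

Indeed, otherwise there would be a fixed $i$ and a subsequence of indices $j$ along which $i\in S_j$, $L_{k_j}(p_i)\to\infty$, and $L_{k_j}(p_i)>\eta't_{k_j}/\nu_j$. Along it, $Y_i(k_j)\ge\kappa\nu_j\to\infty$ and $Y_i(k_j)L_{k_j}(p_i)/t_{k_j}\ge\kappa\eta'$. This contradicts Lemma 4.3.

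Insert (14), with $\eta'=\eta/(\alpha Nq)$, into (13). Enlarging the additive constant to cover the finitely many $j$ with $\nu_j=1$, we obtain (11). □

**Proof of Theorem 3.2.** By Lemma 4.2, $\{x^k\}$ does not converge, so Proposition 4.5 applies. For large $m$, define $J$ by $k_J\le m<k_{J+1}$. Then

$$t_m\le\tau_{J+1},\qquad(J-1)d\le\ell_m\le t_mR_m.\tag{15}$$

Iterating (11) and using (10), we get

$$\tau_{J+1}\le(\tau_1+MJ)\prod_{j=1}^J(1+\eta\omega_j)\le(\tau_1+MJ)(eJ)^\eta .$$

Hence $t_m=O(\ell_m^{1+\eta})$. Since $\ell_m\to\infty$ and $\eta$ is arbitrary, (5) follows.

To prove (4), take $\eta=\frac12$ in (11). As $\tau_j\ge1$, we have $t_{k_{j+1}}\le\tau_{j+1}\le(2+M)\tau_j$. Together with (10), this gives

$$\frac1{\tau_j}\le\frac{2+M}{t_{k_{j+1}}}\le\frac{2+M}d\,(R_{k_{j+1}}-R_{k_j}).$$

Inequality (11) also gives $\log\tau_{j+1}-\log\tau_j\le\frac12\omega_j+M/\tau_j$. Sum this over $j<J$ and use $t_m\le(2+M)\tau_J$. For a constant $M_1$ we obtain

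$$\log t_m\le\tfrac12\log J+M_1(1+R_m).$$

By (15), $\log J\le\log t_m+R_m+O(1)$. Hence there is a constant $M_2$ such that

$$\log t_m\le M_2(1+R_m).\tag{16}$$

After enlarging $M_2$, this holds for all $m\ge1$. Since $t_m\to\infty$, (4) follows. □

**Proof of Theorem 3.1.** In every case $t_k\to\infty$. In case 1 this holds because bounded $t_k$ would give $a_k^2/k=O(k^{-2})$. Put $d_k=\|x^k-x^{k-1}\|$. In cases 1, 2 and 4 we suppose that $\{x^k\}$ does not converge to a solution, and derive a contradiction.

*Case 1.* After multiplying $\{a_k\}$ by a small constant, we may assume that $a_1\le1$ and $t_k\ge a_k\sqrt k$ for all $k\ge1$. By (16), there is $M_3$ with

$$\sum_{l=1}^k\frac1l\le1+\log k\le1+2\log t_k+\log\frac1{a_k^2}\le M_3(1+R_k)+\log\frac1{a_k^2}.\tag{17}$$

Fix $m$. Set $e_k=a_k^2-a_{k+1}^2$ for $k<m$, and $e_m=a_m^2$. These weights are nonnegative and satisfy $\sum_{k=l}^me_k=a_l^2$. Put $W_m=\sum_{l\le m}a_l^2/l$ and $K=(\sum d_l^2)^{1/2}$. By Lemma 4.1, $K$ is finite.

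Multiply (17) by $e_k$ and sum over $k\le m$. The left side becomes $W_m$. On the right,

$$\sum_{k=1}^me_kR_k=\sum_{l=1}^m\frac{a_l^2d_l}{t_l}\le\sum_{l=1}^m\frac{a_ld_l}{\sqrt l}\le K\sqrt{W_m},\qquad\sum_{k=1}^me_k\log\frac1{a_k^2}\le\int_0^1\log\frac1u\,du=1 .$$

Thus $W_m\le M_3(1+K\sqrt{W_m})+1$. So $\{W_m\}$ is bounded, contrary to hypothesis.

*Case 2.* Since $d_k\to0$ and $t_k\ge ck$ for some $c>0$, we have $R_m=o(\log m)$, while $\log t_m\ge\log m+\log c$. This contradicts (4).

*Case 4.* Lemma 4.1 gives $\ell_m=O(m)$. If $f$ is strongly convex on bounded sets, it gives $\ell_m=O(\sqrt m)$ by the Cauchy–Schwarz inequality. In both situations the hypothesis contradicts (5) for small $\eta$.

*Case 3.* Fix $s\in X^*$ and $v_s\in T(s)$ with $\langle v_s,u-s\rangle\ge0$ for all $u\in C$. For each integer $j\ge1$, inequality (7) shows that the partial sums of $\sum_kc_k\big(j\varphi_k(s)+\varphi_k(\hat x)\big)$ are bounded above. Since $t_k\to\infty$, there are arbitrarily large $k$ with $j\varphi_k(s)+\varphi_k(\hat x)\le1$. For these $k$, (6) and (8) give

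$$\|w^k\|\le(1+\Lambda)/r,\qquad0\le\varphi_k(s)\le(1+\Lambda)/j .$$

Hence a subsequence of $(y^k,w^k)$ converges to a pair $(z,w)$ with $w\in T(z)$ and $\langle w,z-s\rangle=0$.

We conclude as in Solodov and Svaiter (2000, Proposition 4.6). We have $0\le\langle v_s,z-s\rangle\le\langle w,z-s\rangle=0$, so paramonotonicity gives $v_s\in T(z)$. Also $\langle v_s,u-z\rangle=\langle v_s,u-s\rangle\ge0$ for $u\in C$. Thus $z\in X^*$, and $x^k\to z$ by Lemma 4.1. □

## 5. Sharpness of the conditions on the parameters

The following standard observation shows that our examples satisfy the standing assumptions.

**Lemma 5.1.** *Let $f$ be a boundary coercive Bregman function. Let $T:R^n\to R^n$ be continuous and monotone, with $T(s)=0$ for some $s\in\operatorname{int}C$. Then (1) is solvable for all $x^k\in\operatorname{int}C$ and $c_k>0$.*

*Proof.* Extend $f$ by $+\infty$ outside $C$. Boundary coerciveness gives $\operatorname{Dom}\partial f=\operatorname{int}C$. Take a closed ball $B$ whose interior contains $\{y:D(s,y)\le D(s,x^k)\}$. The operator $c_kT+\partial f+N_B$ is maximal monotone with bounded domain, hence surjective. Let $y$ be a preimage of $\nabla f(x^k)$.

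Since $s\in B$ and $\langle T(y),y-s\rangle\ge0$, we have

$$0\le\langle\nabla f(y)-\nabla f(x^k),s-y\rangle=D(s,x^k)-D(s,y)-D(y,x^k).$$

So $y\in\operatorname{int}B$, and $y$ solves (1). □

**Proof of Theorem 3.3(1).** Fix $s\in\operatorname{int}C$. Put $Ju=(-u_2,u_1,0,\dots,0)$ and $T(x)=J(x-s)$. Choose $x^0$ with $\nabla f(x^0)=\nabla f(s)+(\varepsilon,0,\dots,0)$. For small $\varepsilon>0$, such a point is obtained by minimizing $D(x,s)-\varepsilon x_1$ over a small ball around $s$.

Since $\langle T(x),x-s\rangle=0$, identity (2) gives

$$D(s,x^k)-D(s,x^{k+1})=D(x^{k+1},x^k)\le G_k:=\langle\nabla f(x^{k+1})-\nabla f(x^k),x^{k+1}-x^k\rangle .$$

Let $\mu$ be a strong convexity constant for a bounded set containing $s$ and the iterates. Then

$$G_k^2\le c_k^2\|x^{k+1}-s\|^2\|x^{k+1}-x^k\|^2\le\mu^{-2}c_k^2D(s,x^{k+1})\,G_k .$$

Hence $D(s,x^{k+1})\ge D(s,x^k)/(1+c_k^2/\mu^2)$. As $\sum c_k^2<\infty$, the sequence $D(s,x^k)$ stays away from zero. So $\{x^k\}$ does not converge to $s$.

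Suppose it converges to a solution $s'$. Boundedness of $D(s,x^k)$ and boundary coerciveness give $s'\in\operatorname{int}C$, so $J(s'-s)=0$. All the vectors $\nabla f(x^k)-\nabla f(s)$ lie in the range of $J$, which is orthogonal to its kernel. Thus $\langle\nabla f(s')-\nabla f(s),s'-s\rangle=0$. This forces $s'=s$, a contradiction.

For the last assertion take $c_{k-1}=a_k/\sqrt k$. Then $\sum c_k^2<\infty$ and $t_k\ge a_k\sqrt k$. □

**Proof of Theorem 3.3(2).** Put $\gamma_k=2\sup_{l>k}b_l/l$, so that $\gamma_k\to0$. If $c_k\ge\gamma_k$ for all large $k$, then $t_k\ge b_k$ for all large $k$. Identify $R^2$ with the complex plane and let $T(x)=ix$. The only solution is $0$. We first construct a trajectory, and then a Bregman function that generates it.

**The trajectory.** Start from $\theta^0=x^0=1$. A step with data $\lambda>1$ and $\omega\in(0,\pi/2)$ is defined by

$$\theta^{k+1}=\frac{\theta^k}{\lambda e^{i\omega}},\qquad c_k=\lambda\sin\omega,\qquad x^{k+1}=(1+i\beta)\theta^{k+1},\qquad\beta=\frac{1-\lambda\cos\omega}{\lambda\sin\omega}.$$

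Every such step satisfies

$$\theta^{k+1}=\theta^k-c_kT(x^{k+1}).\tag{18}$$

We group the steps into stages $m=1,2,\dots$, and put $\zeta_m=\pi2^{-m-2}$. Stage $m$ begins with one step having $\lambda=\exp(2^{-m})$ and $\cos\omega=1/\lambda$, so that $\beta=0$. It continues with $K_m$ steps having $\omega=\zeta_m$ and $\lambda=\lambda_m$.

First choose $K_m$ so large that $\gamma_k\le\sin\zeta_{m+1}$ for every step $k$ after stage $m$. Then choose $\lambda_m\in(1,1/\cos\zeta_m)$ with $\lambda_m^{K_m}\le\exp(2^{-m})$. Throughout stage $m$,

$$c_k\ge\sin\zeta_m,\qquad0\le\beta<\tan(\zeta_m/2)<2^{-m-1}.$$

Thus $c_k\ge\gamma_k$ from the second stage on. Also $|\theta^k|$ decreases to some $\bar r\ge e^{-2}$, and $|x^k|\ge\bar r$.

Let $B_k$ be the closed disc with center $x^k$ and radius $|x^k-\theta^k|$. We claim that $B_k$ is disjoint from the compact set

$$E_k=\{\theta^l:l\ne k\}\cup\{\theta:|\theta|\le\bar r\}.$$

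This is clear for $k=0$. Suppose that $\theta^k$ is produced in stage $m$. On $B_k$, the function $\log|\theta|$ differs from $\log|\theta^k|$ by at most $\operatorname{arcsinh}\beta<2^{-m-1}$. The first steps of stages $m$ and $m+1$ change $\log|\theta|$ by $2^{-m}$ and $2^{-m-1}$. So $B_k$ misses $\theta^0$, the points of the other stages, and the disc of radius $\bar r$.

Any other point of the same stage has the form $\theta^l=ue^{i\chi}\theta^k$, where $0<u\ne1$ and $\chi\in[0,2\pi)$ is a multiple of $\zeta_m$. Since $0\le\beta\le\tan(\zeta_m/2)$, we have $\cos\chi+\beta\sin\chi\le1$. Therefore

$$|\theta^l-x^k|^2-|\theta^k-x^k|^2=|\theta^k|^2\big(u^2+1-2u(\cos\chi+\beta\sin\chi)\big)>0,$$

which proves the claim.

**The function.** Put $h(\theta)=\frac12|\theta|^2$ and, for $\eta_k\in(0,\frac12)$,

$$g_k(\theta)=h(\theta^k)+\langle x^k,\theta-\theta^k\rangle+\eta_k(1+|\theta-\theta^k|^2),\qquad B_k'=\{\theta:g_k(\theta)\ge h(\theta)-\eta_k\}.$$

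We have the identity

$$h(\theta)-h(\theta^k)-\langle x^k,\theta-\theta^k\rangle=\tfrac12\big(|\theta-x^k|^2-|\theta^k-x^k|^2\big).$$

Hence the compact sets $B_k'$ decrease to $B_k$ as $\eta_k\downarrow0$. Choose the $\eta_k$ so that $B_k'\cap E_k=\emptyset$ and $\operatorname{diam}B_k'\to0$. The family $\{B_k'\}$ is then locally finite off the circle $\Gamma=\{|\theta|=\bar r\}$.

Let $\phi_k$ be a convex $C^1$ function on $R$ that equals $|t|/2$ for $|t|\ge\eta_k/2$. Define successive smoothed maxima by

$$F_{-1}=h,\qquad F_k=\tfrac12(F_{k-1}+g_k)+\phi_k(F_{k-1}-g_k).$$

The map $(a,b)\mapsto\frac12(a+b)+\phi_k(a-b)$ is convex, and its partial derivatives are nonnegative with sum one. So each $F_k$ is $C^1$ and strictly convex. Moreover, $F_k\ge F_{k-1}$, with equality outside $B_k'$, and $F_k=g_k$ near $\theta^k$.

The limit $F=\lim F_k$ is finite and convex. Near each point off $\Gamma$ it coincides with some $F_k$. Hence it is strictly convex, it is $C^1$ off $\Gamma$, and $\nabla F(\theta^k)=x^k$.

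Off $\Gamma$, the gradient $\nabla F(\theta)$ is a convex combination of $\theta$ and of the vectors $\nabla g_k(\theta)$ with $\theta\in B_k'$. For these vectors, $|\nabla g_k(\theta)-\theta|\le2\operatorname{diam}B_k'$. Each $B_k'$ is at a positive distance from $\Gamma$, so $\nabla F(\theta)-\theta\to0$ as $\theta$ approaches $\Gamma$. By convexity, $F$ is $C^1$ on the whole plane. It equals $h$ outside a bounded set.

The conjugate $f=F^*$ is therefore strictly convex and $C^1$, and it equals $h$ outside a bounded set. It is a Bregman function with zone $R^2$, and boundary coerciveness is vacuous. Since $\nabla f(x^k)=\theta^k$, relation (18) says that $\{x^k\}$ is generated by the exact method. It stays away from the solution $0$. □

**Proof of Theorem 3.3(3).** Take distinct $s,x^0\in\operatorname{int}C$ and $T(x)=\varepsilon(x-s)$, so that $X^*=\{s\}$. By Lemma 4.1, whose inequality (7) does not use $t_k\to\infty$, we have $D(s,x^k)\le D(s,x^0)$. Thus $\|x^k-s\|\le M$ with $M$ independent of $\varepsilon$. For small $\varepsilon$,

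$$\sup_k\|\nabla f(x^k)-\nabla f(x^0)\|\le\varepsilon M\sum_lc_l<\|\nabla f(s)-\nabla f(x^0)\|,$$

so $\{x^k\}$ does not converge to $s$. □

Finally, we show that the Brézis–Lions condition cannot replace the hypothesis on $t_k$ in Theorem 3.1(1).

**Example 5.2.** Let $C=R^2$, $T(x)=(-x_2,x_1)$, and $f(x)=\frac34(|x_1|^{4/3}+|x_2|^{4/3})$. This function is strongly convex on bounded sets. With $\theta=\nabla f(x)$ and $F(\theta)=\frac14(\theta_1^4+\theta_2^4)=D(0,x)$, the exact method reads

$$\theta^k=\theta^{k+1}+c_k\big(-(\theta_2^{k+1})^3,\ (\theta_1^{k+1})^3\big).$$

The increment is orthogonal to $\nabla F(\theta^{k+1})$. So the loss $F(\theta^k)-F(\theta^{k+1})$ equals the remainder of the first-order Taylor expansion of $F$ at $\theta^{k+1}$.

While $1\le F\le2$, a small step with parameter $c$ loses $O(c^2)$. It turns $\theta$ by an angle comparable to $c$, always in the same direction. Hence $O(j^2)$ steps with parameter $j^{-2}$ bring $\theta$ into the strip $|\theta_1|\le j^{-1/2}$, with total loss $O(j^{-2})$.

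From this strip, take one step with parameter $j^{-1/2}$. It changes $\theta_1$ by $O(j^{-1/2})$ and $\theta_2$ by $O(j^{-2})$. Since $\partial^2F/\partial\theta_1^2=O(j^{-1})$ along the step, it also loses $O(j^{-2})$.

Start with $F(\theta^0)=2$ and perform these two operations for $j=j_0,j_0+1,\dots$, with $j_0$ large. The total loss is less than one, so the iterates stay away from the only solution $0$. Nevertheless, $\sum c_k^2\ge\sum_{j\ge j_0}1/j=\infty$.
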